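# Learning Stationary Points of Convex Risks Requires Polynomially Many Samples in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex Lipschitz risk can be minimized in value from a number of samples that does not depend on the dimension $d$. For making its gradient small, the known sample sizes grow either with the smoothness of the risk or polynomially with $d$. It has remained open whether polylogarithmically many samples suffice when smoothness is not bounded. We show that they do not. There is a smooth, convex, 1-Lipschitz loss on $\mathbb R^d$ for which every learner needs $\Omega(\sqrt d)$ samples to bring the population gradient below an absolute constant. For gradient variance $\sigma^2$ and accuracy $\varepsilon$, the lower bound becomes $\Omega(\sqrt d\,\sigma^2/\varepsilon^2)$.

## 1 Introduction

Many goals in statistical learning are first-order conditions. Coverage of a quantile predictor and the validity of an estimating equation are two examples in which the gradient of a convex risk should nearly vanish. A small excess risk gives such a guarantee only through a smoothness constant. If the risk has a sharp bend, a point can be almost optimal in value and still have a large gradient.

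Foster et al. (2019) showed that stationarity depends on smoothness surprisingly weakly. In any dimension, the sample size needs to grow only polylogarithmically with the smoothness constant, and in dimension one it need not grow at all. Areces et al. (2026) removed the smoothness constant in every finite dimension by randomly tilting the empirical risk, with a sample size essentially linear in $d$. This leaves open how much dimension dependence is really necessary. Excess risk admits dimension-free bounds, and we know of no earlier lower bound for stationarity with convex losses that grows faster than logarithmically in $d$.

We prove that the dependence is polynomial. The difficulty is that the learner observes entire loss functions and has unlimited computation. It can inspect every candidate point and pick one at which its sample is unusually favorable. Our construction rests on a bias in the sample that no such choice can remove.

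The paper contributes the following:

- We prove that $\Omega(\sqrt d)$ samples are necessary at constant accuracy, for arbitrary randomized learners and for losses that are individually convex, Lipschitz and smooth.
- We give a general reduction from triangular systems of stochastic equations to stationarity of convex Lipschitz risks.
- We extend the lower bound to small accuracies, under a variance bound and under a Lipschitz bound.

We do not determine the exact exponent of $d$. At constant accuracy, it now lies between $1/2$ and $1$.

### 1.1 Related Work

Regularized empirical risk minimization has dimension-free excess risk for convex Lipschitz losses (Shalev-Shwartz et al., 2009). Feldman (2016) showed that an unregularized empirical minimizer can need $\Omega(d)$ samples, and Tian and Royset (2025) showed that subdifferentials need not obey a uniform law of large numbers. Both results concern particular methods and do not restrict general learners.

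For stationarity, Foster et al. (2019) built on the recursive regularization of Allen-Zhu (2018). Their lower bound on the sample size does not grow with $d$. The closest work is that of Areces et al. (2026), who analyze the tilted estimator through the area formula and an expansion of its Jacobian determinant.

Our proof uses an idea from adaptive data analysis. Hardt and Ullman (2014) repeatedly identify training points and exclude them from later queries. Steinke and Ullman (2015) do so by thresholding a cumulative fingerprinting score, and show that $K$ queries require $\Omega(\sqrt K)$ samples. The threshold of order $\sqrt K$ and the accounting over training points below follow their approach.

Their theorem does not apply here. Their scores depend on the analyst's secrets, which could be read off a loss function that encodes the reaction to every possible answer. Elder (2016) and Nissim et al. (2023) consider analysts without extra knowledge of the distribution, and obtain lower bounds for restricted and for computationally bounded mechanisms, respectively. We need a bound for all learners, with queries that depend continuously on earlier answers. We obtain it from a prior of infinite mean, as in the two-envelope paradox (Broome, 1995).

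The reduction uses classical tools from transport and variational analysis. Separating the scales of coordinates links triangular maps to gradients of convex functions, as in Carlier et al. (2010). Inf-convolution with a metric cost makes a function Lipschitz (Rockafellar and Wets, 1998, Chapter 9). We analyze its gradient with a test point in the manner of Ekeland (1974).

### 1.2 Preliminaries and Notation

Vector norms are Euclidean. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Given a loss $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R$ and a distribution $P$ on $\mathcal Z$, the risk is
$$F_P(x)=\mathbb E_{Z\sim P}[\ell(x,Z)].$$
A *learner* knows $\ell$ and maps $n$ independent samples from $P$, together with an independent random seed, measurably to a point $\hat x\in\mathbb R^d$.

We write $\mathrm{Gamma}(a,b)$ for the law with shape $a$ and rate $b$. For a cube $Q=[-R,R]^D$, the normal cone $N_Q(y)$ consists of the vectors $\nu$ such that $\nu_ky_k\ge0$ for all $k$, and $\nu_k=0$ whenever $|y_k|<R$.

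We use two standard inequalities for independent centered variables $\xi_1,\dots,\xi_k$. They are Kolmogorov's maximal inequality, and the Marcinkiewicz–Zygmund inequality combined with Hölder's inequality:
$$\mathbb P\Big[\max_{j\le k}\Big|\sum_{r\le j}\xi_r\Big|>t\Big]\le\frac1{t^2}\sum_{r\le k}\mathbb E\xi_r^2,\qquad \mathbb E\Big(\sum_{r\le k}\xi_r\Big)^6\le Ck^2\sum_{r\le k}\mathbb E\xi_r^6.\tag{1}$$

The following result is our point of comparison. The proofs do not use it.

**Theorem 1.1** (Foster et al., 2019, Section 4). Consider convex losses whose gradient variance is at most $\sigma^2$ at every point, and whose risk has an $H$-Lipschitz gradient and a minimizer in the unit ball. For $\varepsilon\le\min\{H/8,\sigma/4\}$, the sample complexity of achieving $\mathbb E\|\nabla F_P(\hat x)\|\le\varepsilon$ is $O(\sigma^2\varepsilon^{-2}\log^3(H/\varepsilon))$ and $\Omega(\sigma^2\varepsilon^{-2})$.

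## 2 Main Result: A Polynomial Lower Bound for Convex Losses

We begin with the class of losses in which the lower bound holds.

**Assumption 2.1** (regular loss). The space $\mathcal Z$ is a compact metric space and $\ell$ is continuous. There is a finite $H$ such that every $\ell(\cdot,z)$ is convex, 1-Lipschitz and differentiable with $H$-Lipschitz gradient.

The assumption places no bound on $H$. It ensures that all gradients exist, so the result does not depend on a choice of subgradients.

**Theorem 2.2.** There are absolute constants $c,\varepsilon_0>0$ and $d_0$ such that, for every $d\ge d_0$, some loss on $\mathbb R^d$ satisfies Assumption 2.1 and has the following property. For every learner using $n\le c\sqrt d$ samples, there is a distribution $P$ such that $F_P$ has a minimizer in the unit ball and
$$\mathbb P\big[\|\nabla F_P(\hat x)\|\ge\varepsilon_0\big]\ge\frac{19}{20}.$$

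Supplementary Material B contains the proof. On these same instances, any constant excess risk can be reached with $O(1)$ samples. Thus learning the minimum value and learning a stationary point differ by a polynomial factor in the dimension. The constant $H$ in our construction depends only on $d$, and we do not estimate it. By Theorem 1.1, it must be at least $\exp(cd^{1/6})$ in any such construction.

The proof separates convexity from statistics through the following notion.

**Definition 2.3** (triangular field). Let $Q=[-R,R]^D$ and let $\mathcal Z$ be a compact metric space. A continuous map $q:Q\times\mathcal Z\to\mathbb R^D$ is a *triangular field* if each $q_k(y,z)$ depends on $y$ only through $y_1,\dots,y_k$ and is nondecreasing in $y_k$. A point $y\in Q$ is *$s$-balanced* for $P$ if
$$\big\|\mathbb E_{Z\sim P}[q(y,Z)]+\nu\big\|\le s\quad\text{for some }\nu\in N_Q(y).$$

**Theorem 2.4** (convex realization). Let $q$ be a triangular field, $s\ge8$ and $\Gamma\ge1$. There exist a loss on $\mathbb R^D\times\mathcal Z$ satisfying Assumption 2.1 and a positive diagonal matrix $\Delta$ with the following property. Let $P$ be any distribution for which every $s$-balanced point $y$ satisfies
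$$y\in\tfrac12Q\qquad\text{and}\qquad\mathbb E\|q(y,Z)\|^2\le\Gamma s^2.\tag{2}$$
Then $F_P$ has a minimizer in the unit ball, and
$$\|\nabla F_P(x)\|<\frac1{768\,\Gamma}\quad\Longrightarrow\quad\Delta^{-1}x\text{ belongs to }Q\text{ and is }s\text{-balanced}.$$

The proof is in Supplementary Material A. Condition (2) is required only at balanced points. This permits fields that grow quickly, which lets one Euclidean bound control the errors of all partial sums at once.

Our hard field has $K$ rounds, with $K$ of order $d$. In each round, a sample supplies a nonnegative number that depends on the earlier coordinates. The learner must choose a weight that rescales the population mean of this number to about one. Under our prior, the posterior mean after $k$ observations exceeds their average by a factor of at least $1+1/(6k)$, *whatever the observations are*. This inequality survives both interpolation and the learner's search over points.

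Each successful round therefore forces a constant total deficit on the rescaled training values, in posterior expectation. A sample carries no data for later rounds once its cumulative deficit exceeds a multiple of $\sqrt K$. A fresh sample is unlikely to reach this threshold, because its deficit is a centered random walk. The training set can absorb a deficit of $O(n\sqrt K)$, whereas success forces $\Omega(K)$.

## 3 Cases of Small Target Accuracy

We next track the dependence on the accuracy. Throughout this section, $\varepsilon_0$ is the constant of Theorem 2.2 and $d$ exceeds an absolute constant.

### 3.1 Bounded-Variance Bound

In the noise model of Theorem 1.1, the factor $\sqrt d$ multiplies the usual statistical term.

**Theorem 3.1.** Let $0<\varepsilon\le\varepsilon_0\sigma/2$. There is a convex loss on $\mathbb R^d$ with Lipschitz gradient such that the following holds. For every learner using
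$$n\le c\sqrt d\,\frac{\sigma^2}{\varepsilon^2}$$
samples, there is a distribution $P$ such that $\sup_x\mathbb E\|\nabla\ell(x,Z)\|^2\le\sigma^2$, the risk has a minimizer in the unit ball, and $\mathbb E\|\nabla F_P(\hat x)\|>\varepsilon$.

### 3.2 Lipschitz Bound

If the gradients are bounded uniformly, we obtain the following version.

**Theorem 3.2.** Let $0<\varepsilon\le\varepsilon_0L/2$. There is a convex $L$-Lipschitz loss on $\mathbb R^d$ with Lipschitz gradient such that the following holds. For every learner using $n\le c\sqrt d\,L/\varepsilon$ samples, there is a distribution $P$ whose risk has a minimizer in the unit ball and for which $\mathbb E\|\nabla F_P(\hat x)\|>\varepsilon$.

Both theorems are proved in Supplementary Material C.

## 4 Conclusion

Without a bound on smoothness, finding a stationary point of a convex risk requires polynomially many samples in the dimension. No choice of regularization, randomization or computation avoids this. Two quantitative questions remain: the exact exponent between $1/2$ and $1$, and the smallest smoothness constant at which the polynomial behavior appears.

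---

# Supplementary Materials

## A Proof of Theorem 2.4

We first realize the field as an approximate gradient on a box, and then extend the potential to a Lipschitz function on $\mathbb R^D$.

**Lemma A.1.** Let $q$ be a triangular field and $\Delta=\operatorname{diag}(\delta,\delta^2,\dots,\delta^D)$. For all sufficiently small $\delta>0$, there is a function $g:\Delta Q\times\mathcal Z\to\mathbb R$, convex in its first argument, such that $g$ and $\nabla g$ are jointly continuous and
$$\|\nabla g(\Delta y,z)-q(y,z)\|\le1\qquad\text{for all }y\in Q,\ z\in\mathcal Z.$$

*Proof.* Extend $q$ to $y\in\mathbb R^D$ by projecting each coordinate onto $[-R,R]$. Convolve in $y$ with a smooth probability density of small support, and add $y/(3R\sqrt D)$. These operations preserve triangularity and monotonicity. By uniform continuity, the resulting field $\tilde q$ can be taken within $2/3$ of $q$ on $Q\times\mathcal Z$. Its derivatives in $y$ are jointly continuous, and $\partial_k\tilde q_k\ge1/(3R\sqrt D)$. Define
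$$\Psi_k(y,z)=\int_0^{y_k}\tilde q_k(y_1,\dots,y_{k-1},t,z)\,dt,\qquad G=\sum_{k=1}^D\delta^k\Psi_k,\qquad g(x,z)=G(\Delta^{-1}x,z).$$
Uniformly on $Q\times\mathcal Z$ as $\delta\to0$,
$$\partial_kg(\Delta y,z)=\sum_{j\ge k}\delta^{j-k}\partial_k\Psi_j(y,z)=\tilde q_k(y,z)+O(\delta),$$
$$\delta^{-(i+k)/2}\partial_i\partial_kG=\sum_{j\ge\max\{i,k\}}\delta^{j-(i+k)/2}\partial_i\partial_k\Psi_j=\mathbb 1_{\{i=k\}}\partial_k\tilde q_k+O(\sqrt\delta).$$
The first identity gives the approximation. The second shows that $\Delta^{-1/2}(\nabla^2G)\Delta^{-1/2}$ is positive definite for small $\delta$. Hence $G$ and $g$ are convex. ∎

*Proof of Theorem 2.4.* Apply Lemma A.1 with $\delta$ so small that $\Delta Q$ lies in the unit ball. Put $B=192\,\Gamma s$. For a small $\gamma>0$, define
$$h(x,z)=\min_{p\in\Delta Q}\Big\{g(p,z)+B\sqrt{\gamma^2+\|x-p\|^2}\Big\},\qquad\ell=h/B.\tag{3}$$
The function $h$ is continuous, and it is $B$-Lipschitz in $x$. It is convex in $x$ as a partial minimum of a jointly convex function. Moreover, $h(x,z)-B\|x\|^2/(2\gamma)$ is a minimum of concave functions of $x$. Therefore $h(\cdot,z)$ has a $B/\gamma$-Lipschitz gradient, and Assumption 2.1 holds.

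We claim that, for $\gamma$ small enough, all $p\in\frac12\Delta Q$ and all $z$ satisfy
$$\|\nabla h(p,z)-\nabla g(p,z)\|\le1+\frac6B\|\nabla g(p,z)\|^2.\tag{4}$$
If $\|\nabla g(p,z)\|>B/2$, the left side is at most $3\|\nabla g(p,z)\|$, which gives (4). Otherwise, let $p'$ attain the minimum in (3) for $x=p$. Suppressing $z$, convexity gives
$$g(p)+\tfrac B2\|p-p'\|\le g(p')+B\|p-p'\|\le g(p)+B\gamma,$$
so $\|p-p'\|\le2\gamma$. For small $\gamma$, the point $p'$ is interior to $\Delta Q$. The gradient $\nabla h(p)$ equals the $x$-gradient of the cost term in (3) at $(x,p')=(p,p')$, which equals $\nabla g(p')$ by optimality of $p'$. Uniform continuity of $\nabla g$ now gives (4).

Let $P$ satisfy (2), and write $\bar g$ and $\bar h$ for the expectations of $g$ and $h$. Given $x\in\mathbb R^D$, let $p$ minimize $\bar g(p)+\frac s2\|p-x\|$ over $\Delta Q$. Then
$$\nabla\bar g(p)+\nu=\tfrac s2e,\qquad \|e\|\le1,\qquad\nu\in N_Q(\Delta^{-1}p),$$
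where $e=(x-p)/\|x-p\|$ if $p\ne x$. Here we used that positive diagonal scaling leaves the normal cones of a box unchanged.

The point $\Delta^{-1}p$ is $s$-balanced, because $s/2+1\le s$. By (2), we have $p\in\frac12\Delta Q$, so $\nu=0$, and also $\mathbb E\|\nabla g(p,Z)\|^2\le4\Gamma s^2$. Thus (4) yields
$$\|\nabla\bar h(p)-\nabla\bar g(p)\|\le1+s/8\le s/4.$$
If $p\neq x$, monotonicity of the gradient of $\bar h$ gives
$$\|\nabla\bar h(x)\|\ge\langle\nabla\bar h(x),e\rangle\ge\langle\nabla\bar h(p),e\rangle\ge s/4,$$
that is, $\|\nabla F_P(x)\|\ge1/(768\,\Gamma)$. A smaller gradient therefore forces $x=p$, which proves the implication.

Finally, $F_P$ is coercive by (3), so it has a minimizer. The implication places this minimizer in $\Delta Q$. ∎

## B Proof of Theorem 2.2

We construct a triangular field and a prior over distributions. Lemma B.2 describes the balanced points, and Lemma B.3 shows that a small sample cannot find one.

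Let $K$ be the largest power of two with $3K-1\le d$, so that $K\ge d/6$. We assume throughout that $K$ exceeds a sufficiently large absolute constant. Set
$$D=3K-1,\qquad R=K^2,\qquad Q=[-R,R]^D,\qquad\tau=A\sqrt K.$$
The absolute constant $A\ge12$ is fixed in Lemma B.2.

### B.1 The Field

**Coordinates.** A point $y\in Q$ has a coordinate $v_j$ for each round $j\in[K]=\{1,\dots,K\}$. It also has a coordinate $t_I$ for each of the $2K-1$ dyadic intervals $I\subset[K]$. We order the coordinates by rounds: round $j$ consists of $v_j$, followed by all $t_I$ with $\max I=j$. Put
$$w_j=\max\{v_j,0\},\qquad T_j=\sum_{I\in\mathcal I_j}t_I,$$
where $\mathcal I_j$ is the decomposition of $[j]$ into dyadic intervals of distinct lengths. We set $T_0=0$.

**Tables.** Round $j$ has a finite set $U_j$ of *cells*, a cap $M_j$, and a continuous partition of unity $(\phi_u)_{u\in U_j}$ on $Q$. These functions are nonnegative, sum to one, and depend only on the coordinates before $v_j$. Each cell has an anchor $y^u\in Q$. A sample is a table
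$$z\in\mathcal Z=\prod_{j=1}^K[0,M_j]^{U_j}.$$
Its value and its *lag* in round $j$ are
$$z_j(y)=\sum_{u\in U_j}\phi_u(y)z_u,\qquad\lambda_j(y,z)=T_j-\sum_{r\le j}w_rz_r(y),\qquad\lambda_0=0.$$

We choose these objects recursively. Once the rounds before $j$ are fixed, the functions $\lambda_r$ with $r<j$ are uniformly continuous and involve only coordinates before $v_j$. A sufficiently fine partition of unity therefore satisfies
$$|\lambda_r(y,z)-\lambda_r(y^u,z)|\le1\qquad\text{for all }z\text{, all }r<j\text{, and all }u\in U_j\text{ with }\phi_u(y)>0.\tag{5}$$
Having chosen $U_j$, set
$$\alpha_j=\frac1{200K|U_j|\ln(6|U_j|)}.$$
Then choose $M_j$ so large that $\Lambda\sim\mathrm{Gamma}(\alpha_j,1)$ satisfies
$$\mathbb P[3/\Lambda>M_j/K]\le\frac1{100K|U_j|}.$$

**Components.** Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,1]$ and equal to $0$ on $[2,\infty)$. Define $a_j(y,z)=\prod_{r<j}\chi(\lambda_r(y,z)/\tau)$ and
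$$q_{v_j}(y,z)=a_j(y,z)\Big(\big(w_jz_j(y)\big)^3-1+\min\{v_j,0\}\Big),$$
$$q_{t_I}(y,z)=\frac{a_{\max I}(y,z)}{\sqrt{K|I|}}\Big(t_I-\sum_{r\in I}w_rz_r(y)\Big)^3.$$
Both $a_j$ and $z_j$ are nonnegative and involve only coordinates before $v_j$. Hence $q$ is a triangular field.

### B.2 The Distributions

Let $\mu=(\mu_u)$ assign a positive number to each cell. To draw $Z\sim P_\mu$, first draw independent variables $X_u\sim\mathrm{Gamma}(3,3/\mu_u)$, which have means $\mu_u$. For $u\in U_j$, put $\bar X_u=\min\{X_u,M_j\}$. Then fill in $Z$ round by round. Call $u\in U_j$ *open* if
$$\lambda_r(y^u,Z)\le2\tau+1\quad\text{for all }r<j.$$
This condition involves only entries from earlier rounds. Set $Z_u=\bar X_u$ if $u$ is open, and $Z_u=0$ otherwise.

Erasing entries in this way does not change the field.

**Lemma B.1.** For every $y\in Q$, we have $q(y,Z)=q(y,\bar X)$.

*Proof.* Suppose that $\lambda_r(y,\bar X)<2\tau$ for all $r<j$. We show by induction on $j$ that $Z_r(y)=\bar X_r(y)$ for all $r\le j$. By the induction hypothesis, the two tables have the same lags at $y$ before round $j$. By (5), every $u\in U_j$ with $\phi_u(y)>0$ is then open, which completes the step.

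Thus the values and lags agree up to and including the first round in which the lag reaches $2\tau$. In all later rounds, $a_j$ vanishes for both tables. ∎

Our prior is $\mu_u=3/\Lambda_u$, with independent $\Lambda_u\sim\mathrm{Gamma}(\alpha_j,1)$ for $u\in U_j$. Call $\mu$ *moderate* if $1\le\mu_u\le M_j/K$ for all $j$ and all $u\in U_j$. Markov's inequality gives $\mathbb P[\mu_u<1]\le\alpha_j/3$. By the choice of $\alpha_j$ and $M_j$,
$$\mathbb P[\mu\text{ is moderate}]\ge0.98.\tag{6}$$
For moderate $\mu$, we have $\mathbb E(X_u-M_j)_+\le\mathbb EX_u^2/(4M_j)=\mu_u^2/(3M_j)$, and so
$$(1-1/K)\mu_u\le\mathbb E\bar X_u\le\mu_u.\tag{7}$$

### B.3 Properties of Balanced Points

For fixed $\mu$ and $y$, define
$$V_j=w_j\bar X_j(y),\qquad m_j=\mathbb EV_j,\qquad m_j^*=w_j\sum_{u\in U_j}\phi_u(y)\mu_u.$$
The variables $V_j$ are independent and nonnegative. A direct computation gives $(\mathbb EX_u^6)^{1/6}\le\frac74\mu_u$. For moderate $\mu$, Minkowski's inequality and (7) therefore give
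$$(1-1/K)m_j^*\le m_j\le m_j^*,\qquad(\mathbb EV_j^6)^{1/6}\le2m_j,\qquad m_j^3\le\mathbb EV_j^3\le8m_j^3.\tag{8}$$
From now on, *balanced* means $s$-balanced for $P_\mu$ with $s=\sqrt K/4$.

**Lemma B.2.** For a suitable absolute constant $A$, every moderate $\mu$ and every balanced $y$ satisfy:

- (a) $\sum_jm_j^6\le3K$. In particular, $\sum_jm_j\le2K$ and $\sum_jm_j^2\le2K$.
- (b) $|T_j-\sum_{r\le j}m_r|\le\tau/2$ for every $j$.
- (c) $m_j^*\in[1/3,2]$ for at least $K/2$ rounds.
- (d) $y\in\frac12Q$ and $\mathbb E\|q(y,Z)\|^2\le CK$.

*Proof.* By Lemma B.1, we may evaluate all quantities at the table $\bar X$. Put $\bar q=\mathbb Eq(y,\bar X)$, and choose $\nu\in N_Q(y)$ such that $\rho=\bar q+\nu$ satisfies $\|\rho\|^2\le K/16$. Note that $|\bar q_k|\le|\rho_k|$ holds if $|y_k|<R$, and also if $\bar q_k$ has the sign of $y_k$.

We prove by induction that $\mathbb Ea_j\ge3/4$ for all $j$. This is clear for $j=1$. Suppose that it holds in all rounds up to $j$. The constants in Steps 1 and 2 do not depend on $A$ or $j$.

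*Step 1: the coordinates $v_r$ with $r\le j$.* Since $a_r$ is independent of $V_r$,
$$\bar q_{v_r}=\mathbb E[a_r]\big(\mathbb EV_r^3-1+\min\{v_r,0\}\big).$$
This is negative at $v_r=-R$. It is positive at $v_r=R$, because then $m_r\ge R/2$. Hence $|\bar q_{v_r}|\le|\rho_{v_r}|$ in all cases. Since $V_r=0$ when $v_r\le0$, we get
$$|\mathbb EV_r^3-1|+|\min\{v_r,0\}|\le\tfrac43|\rho_{v_r}|.\tag{9}$$
By (8),
$$\sum_{r\le j}m_r^6\le2K+\tfrac{32}9\|\rho\|^2\le3K.\tag{10}$$
Hölder's inequality then bounds both $\sum_{r\le j}m_r$ and $\sum_{r\le j}m_r^2$ by $2K$.

*Step 2: the coordinates $t_I$ with $I\subset[j]$.* Put
$$e_I=t_I-\sum_{r\in I}m_r,\qquad\xi_I=\sum_{r\in I}(V_r-m_r),\qquad\beta_I=\sum_{r\in I}m_r^6.$$
By (1), (8) and (10), we have $\mathbb E\xi_I^6\le C|I|^2\beta_I\le CK^3$. For $e\ge0$ and real $\xi$, we have $(e-\xi)^3+\xi^3\ge e^3/4$. Applying this with the appropriate sign gives
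$$\operatorname{sign}(e_I)\sqrt{K|I|}\;\bar q_{t_I}\ge\tfrac3{16}|e_I|^3-\mathbb E|\xi_I|^3.\tag{11}$$
If $|t_I|=R=K^2$, then $e_I$ has the sign of $t_I$ and $|e_I|\ge K^2/2$. The right side of (11) is then positive, so $\bar q_{t_I}$ has the sign of $t_I$. Thus $|\bar q_{t_I}|\le|\rho_{t_I}|$ in all cases, and (11) yields
$$e_I^6\le C\big(K|I|\rho_{t_I}^2+|I|^2\beta_I\big)\le CK^2|I|.\tag{12}$$
In particular, $|e_I|\le C\sqrt K(|I|/K)^{1/6}$. Summing over distinct dyadic lengths gives an absolute constant $C_1$ such that
$$\Big|T_k-\sum_{r\le k}m_r\Big|\le C_1\sqrt K\qquad\text{for all }k\le j.\tag{13}$$

*Step 3: closing the induction.* Fix $A=\max\{12,2C_1\}$. By (1) and (8),
$$\mathbb P\Big[\max_{k\le j}\Big|\sum_{r\le k}(V_r-m_r)\Big|>\frac\tau2\Big]\le\frac4{\tau^2}\sum_{r\le j}4m_r^2\le\frac{32}{A^2}\le\frac14.$$
Outside this event, (13) shows that all lags up to round $j$ are at most $\tau$, so $a_{j+1}=1$. This completes the induction. Statements (a) and (b) are (10) and (13) with $j=K$.

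*Step 4: the remaining statements.* At least $K/2$ rounds satisfy $\rho_{v_j}^2\le1/8$. For these rounds, (9) gives $|\mathbb EV_j^3-1|\le1/2$. By (8), $1/16\le m_j^3\le3/2$, which implies (c).

By (9), (10) and $m_j\ge w_j/2$, every $|v_j|$ is at most $CK$. By (a) and (12), so is every $|t_I|$. Hence $y\in\frac12Q$. Finally, (8), (9) and (12) give
$$\mathbb E\|q(y,Z)\|^2\le C\sum_j\big(1+m_j^6+\rho_{v_j}^2\big)+C\sum_I\Big(\rho_{t_I}^2+\frac{|I|}K\beta_I\Big)\le CK.$$
The last inequality holds because the $\beta_I$ of any one length sum to at most $3K$, and the dyadic lengths sum to less than $2K$. ∎

### B.4 Balanced Points Cannot Be Learned

**Lemma B.3.** Draw $\mu$ from the prior, and then draw $Z_1,\dots,Z_n$ independently from $P_\mu$. Let $y\in Q$ be a measurable function of these samples and an independent seed. If $n\le c\sqrt K$ for a sufficiently small absolute constant $c$, then the event
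$$E=\{\mu\text{ is moderate and }y\text{ is balanced for }P_\mu\}$$
has probability at most $0.03$.

*Proof.* Let $\mathscr F$ be generated by the seed, the set of open cells of each sample $i$, and the uncapped values $X_{i,u}$ at those cells. The samples and $y$ are $\mathscr F$-measurable. Let $k_u$ be the number of samples for which $u$ is open, and let $S_u$ be the sum of the corresponding values $X_{i,u}$.

*Step 1: the posterior.* Whether a cell is open is determined by values revealed in earlier rounds. The likelihood of the revealed data is therefore proportional to $\prod_u\Lambda_u^{3k_u}e^{-\Lambda_uS_u}$. Given $\mathscr F$, the $\Lambda_u$ are independent, with
$$\Lambda_u\sim\mathrm{Gamma}(\alpha_j+3k_u,\,1+S_u)\qquad(u\in U_j).$$
All remaining probabilities and expectations in this proof are conditional on $\mathscr F$. For $k_u\ge1$, the posterior mean of $\mu_u$ is
$$\hat\mu_u=\frac{3(1+S_u)}{3k_u+\alpha_j-1}.$$
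Since $\alpha_j\le1/2$, the formulas for inverse Gamma moments give
$$S_u\le\Big(k_u-\frac16\Big)\hat\mu_u,\qquad\operatorname{Var}(\mu_u)=\frac{\hat\mu_u^2}{3k_u+\alpha_j-2}\le\hat\mu_u^2,\qquad\mathbb E\frac{\hat\mu_u}{\mu_u}=\frac{3k_u+\alpha_j}{3k_u+\alpha_j-1}\le\frac32.\tag{14}$$

Call $u$ *active* if $\phi_u(y)>0$. Let $L_i$ be the last round in which some active cell is open for sample $i$. It exists because all cells of round one are open. Put $N_j=|\{i:L_i\ge j\}|$, so that $k_u\le N_j$ for every active $u\in U_j$. Define
$$m_j'=w_j\sum_{u\in U_j:\,k_u\ge1}\phi_u(y)\mu_u\le m_j^*,\qquad\hat m_j=\mathbb Em_j'.$$
Write $Z_{i,j}(y)$ for the value of sample $i$ in round $j$. We bound the total deficit
$$\Sigma=\sum_{i=1}^n\sum_{j\le L_i}\big(m_j^*-w_jZ_{i,j}(y)\big)$$
from both sides.

*Step 2: the upper bound.* Some active cell of round $L_i$ is open for sample $i$. By (5), this gives $\lambda_{L_i-1}(y,Z_i)\le2\tau+2$. On $E$, Lemma B.2(b) then gives
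$$\sum_{j<L_i}\big(m_j-w_jZ_{i,j}(y)\big)\le\tfrac52\tau+2.$$
Round $L_i$ adds at most $m_{L_i}\le(3K)^{1/6}$. Replacing every $m_j$ by $m_j^*$ adds at most $2K/(K-1)\le4$, by (8). For large $K$, we conclude that
$$\Sigma\le3n\tau\qquad\text{on }E.\tag{15}$$

*Step 3: the lower bound.* Capping and erasing only decrease the entries of a table. Hence, if $N_j\ge1$, the first inequality in (14) gives
$$\sum_{i:\,L_i\ge j}w_jZ_{i,j}(y)\le w_j\sum_{u\in U_j}\phi_u(y)S_u\le\Big(N_j-\frac16\Big)\hat m_j.$$
Since $m_j^*\ge m_j'$, it follows that
$$\Sigma\ge\frac16\sum_{j:\,N_j\ge1}m_j^*+\Xi,\qquad\Xi=\sum_{j:\,N_j\ge1}\Big(N_j-\frac16\Big)(m_j'-\hat m_j).\tag{16}$$

*Step 4: three exceptional events.* The terms of $\Xi$ are independent and centered, and (14) gives $\operatorname{Var}(m_j')\le\hat m_j^2$. By Chebyshev's inequality, except with probability $1/100$,
$$\Xi\ge-10n\|\hat m\|.\tag{17}$$

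Next, if $\hat m_j>0$, then $m_j'/\hat m_j$ is a convex combination of the ratios $\mu_u/\hat\mu_u$. Convexity of $x\mapsto1/x$ and (14) give $\mathbb E[\hat m_j/m_j']\le3/2$. By Markov's inequality, except with probability $1/100$,
$$Y:=\sum_{j:\,\hat m_j>0}\frac{\hat m_j^3}{m_j'}\le150\|\hat m\|^2.$$
The Cauchy–Schwarz inequality gives $\|\hat m\|^4\le Y\sum_j\hat m_jm_j'\le Y\|\hat m\|\|m^*\|$. Outside the second exceptional event, therefore,
$$\|\hat m\|\le150\|m^*\|.\tag{18}$$

Finally, consider a round with $N_j=0$. All of its active cells still have their prior law. Under that law, the density of $\ln\Lambda_u$ is at most $2\alpha_j$. Indeed, $x^{\alpha_j}e^{-x}\le1$ for $x>0$, and the normalizing constant $\int_0^\infty x^{\alpha_j-1}e^{-x}dx$ is at least $1/(2\alpha_j)$.

If $m_j^*\in[1/3,2]$, the largest term $w_j\phi_u(y)\mu_u$ lies in $[1/(3|U_j|),2]$. For a given $u$, this confines $\ln\Lambda_u$ to an interval of length $\ln(6|U_j|)$. A union bound gives
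$$\mathbb P\big[N_j=0\text{ and }m_j^*\in[1/3,2]\text{ for some }j\big]\le\sum_j2\alpha_j|U_j|\ln(6|U_j|)=\frac1{100}.$$

*Step 5: conclusion.* Suppose that $E$ holds and none of the three exceptional events occurs. Then all rounds in Lemma B.2(c) have $N_j\ge1$. Also, $\|m^*\|\le2\sqrt K$ by Lemma B.2(a) and (8). Combining (15)–(18), we obtain
$$\frac K{36}-3000\,n\sqrt K\le\Sigma\le3An\sqrt K.$$
This is impossible if $n<\sqrt K/(36(3000+3A))$. Hence $\mathbb P[E\mid\mathscr F]\le0.03$, and averaging proves the lemma. ∎

*Proof of Theorem 2.2.* By Lemma B.2(d), there is an absolute constant $\Gamma$ such that (2) holds with $s=\sqrt K/4$ for every moderate $\mu$. Take the loss and the matrix $\Delta$ from Theorem 2.4, and put $\varepsilon_0=1/(768\,\Gamma)$. Extend the loss to $\mathbb R^d$ by ignoring the last $d-D$ coordinates, which we also discard from the learner's output.

Given a learner, set $y=\Delta^{-1}\hat x$ if this point belongs to $Q$, and $y=0$ otherwise. Since $K\ge d/6$, Lemma B.3 applies for $n\le c\sqrt d$. Together with (6), it yields a fixed moderate $\mu$ for which $y$ is balanced with probability at most $0.03/0.98<1/20$.

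By Theorem 2.4, the risk $F_{P_\mu}$ has a minimizer in the unit ball, and $\|\nabla F_{P_\mu}(\hat x)\|<\varepsilon_0$ implies that $y$ is balanced. ∎

## C Proof of Theorems 3.1 and 3.2

Let $\ell$ and $c$ be as in Theorem 2.2, and put $n_0=\lfloor c\sqrt d\rfloor$. For large $d$, we have $n_0\ge c\sqrt d/2$. Add an isolated point $\bot$ to $\mathcal Z$. For $\kappa>0$ and $\pi\in(0,1]$, define
$$\ell'(x,z)=\kappa\,\ell(x,z),\qquad\ell'(x,\bot)=0,\qquad P'=\pi P+(1-\pi)\delta_\bot.$$
The risk of $\ell'$ under $P'$ is $F'=\pi\kappa F_P$. The new loss is convex and $\kappa$-Lipschitz, it has a Lipschitz gradient, and its gradient has second moment at most $\pi\kappa^2$ under $P'$.

Consider a learner for $\ell'$ that uses $n\le n_0/(10\pi)$ samples. We simulate it from $n_0$ samples of $P$. Toss $n$ independent coins of bias $\pi$, and supply a new sample for each head and $\bot$ for each tail. Output $0$ if there are more than $n_0$ heads, which has probability at most $1/10$ by Markov's inequality.

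Theorem 2.2, applied to this simulation, gives a distribution $P$ whose risk has a minimizer in the unit ball and for which the original learner satisfies
$$\mathbb P\big[\|\nabla F'(\hat x)\|\ge\pi\kappa\varepsilon_0\big]\ge\frac{19}{20}-\frac1{10}>\frac12.$$
If $\pi\kappa\varepsilon_0=2\varepsilon$, then $\mathbb E\|\nabla F'(\hat x)\|>\varepsilon$.

For Theorem 3.1, take $\pi=(2\varepsilon/(\varepsilon_0\sigma))^2$ and $\kappa=\sigma/\sqrt\pi$. For Theorem 3.2, take $\pi=2\varepsilon/(\varepsilon_0L)$ and $\kappa=L$. In each case, $n_0/(10\pi)$ is at least the stated sample size. ∎
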